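\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\pr}{pr}
\newcommand{\Zd}{\mathbb{Z}_{\geq0}^d}
\newcommand{\dd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\title{Sampling on Arbitrary Discrete Supports with Temporal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The event counts of a temporal point process in a sliding window can be made to converge to a prescribed multivariate count distribution. Stewart and Sahani proved this for targets with downward-closed support. We prove it for every target. The sampler gives a vanishing weight \(\varepsilon_k\) to forbidden counts during the \(k\)th window. Amongst slowly changing schedules, it converges for all targets if and only if \(\sum_k\varepsilon_k^2=\infty\). We then determine exactly which targets can be sampled in equilibrium, with no schedule. The criterion is the existence of a circulation on a graph of first-in, first-out queues, and it can depend on the probabilities as well as on the support. As an application, we give explicit time-homogeneous intensities for a class of supports that includes downward-closed sets, upward-closed sets, boxes and bands.
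\end{abstract}

\maketitle

\section{Introduction}

Discrete distributions often come with hard constraints: a count is known to be positive, a total is fixed, or only certain patterns may occur. A Markov chain respects such constraints by rejecting the moves that violate them. A sampler that reports the number of recent events of a point process has no such option, because each event leaves the window at a time that was settled when it occurred. \citet{buesing2011} built samplers of this kind for distributions with support \(\{0,1\}^d\), as models of spiking neurons. \citet[Theorem~1]{stewart2026} extended them to every target whose support is downward closed, meaning that removing an event never leads out of it.

In this paper we remove that hypothesis. Throughout, the target is an arbitrary probability mass function, written as
\begin{equation}\label{eqn:mass}
    \pi(y)=\frac{f(y)}{Z\,y!}\quad(y\in\Zd)\,,\qquad y!=y_1!\cdots y_d!\,,
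\end{equation}
and \(R=\{y:f(y)>0\}\) is its support. Theorem~\ref{thm:sampler} gives explicit conditional intensities under which the window counts converge to \(\pi\) in total variation. The support may be infinite or disconnected, and no moments are assumed. The theorem of Stewart and Sahani is a special case. Our intensities follow a schedule, and Proposition~\ref{pro:sharp} shows that the summability condition on it is sharp. Theorem~\ref{thm:equilibrium} gives a necessary and sufficient condition on \(\pi\) for a sampler that runs in equilibrium, and Section~\ref{sec:application} constructs such samplers explicitly for many supports.

In the language of queues, these processes are infinite-server systems with deterministic service times. When the arrival rates are \(f(y+e_i)/f(y)\) and \(R\) is downward closed, the stationary law is an instance of insensitivity \citep{burman1981,zachary2007}. Rates that depend only on the counts cannot keep the process inside any other kind of support, and we know of no earlier description of the laws that more general rates can produce.

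Imposing a constraint through a slowly growing penalty goes back to \citet{geman1990}. Sharp cooling schedules are known for simulated annealing with Markov chains \citep{hajek1988} and with piecewise-deterministic processes \citep{monmarche2016}. Here the mechanism is different: the point locations must diffuse until several points expire almost together, which produces the exponent \(2\). The closest relative of Theorem~\ref{thm:equilibrium} is the extension problem for lattice processes, where Markov extensions and circulations on de Bruijn graphs play similar parts \citep{goldstein2017}. There the whole law of the window is given. We are given only the law of its counts, and must also find event times that admit a conditional intensity.

\section{Preliminaries}

We take the window length to be \(1\), since other lengths only rescale time. A configuration on a bounded interval \(A\) is a finite set \(x\) of points of \(A\), each labelled by a component in \(\{1,\dots,d\}\). We write \(\#x\in\Zd\) for its count vector, \(|x|\) for its size, and \(x\oplus_i s\) for \(x\) with an extra point at \(s\) on component \(i\). For \(y\in\Zd\), put \(|y|=\sum_iy_i\).

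Let \(\Lambda\) be the law of \(d\) independent unit-rate Poisson processes on \(A\), rescaled so that the empty configuration has mass \(1\). This measure factorizes over disjoint intervals, satisfies \(\Lambda(\#x=y)=1/y!\) when \(A\) has length \(1\), and obeys the Mecke formula
\[
    \int\sum_{(s,i)\in x}F(x\setminus\{(s,i)\},s,i)\,\Lambda(\dd x)=\sum_i\int\!\!\int_A F(x,s,i)\,\dd s\,\Lambda(\dd x)\quad(F\geq0)\,.
\]
Densities with respect to \(\Lambda\) are Janossy densities. A locally finite point process \(T\) is \emph{regular} if it has a Janossy density on every bounded interval. Equivalently, it has a conditional intensity \(\lambda^*\) on every bounded interval. Given the past, the density of its points in \((0,1]\) is then
\begin{equation}\label{eqn:likelihood}
    \prod_{(s,i)\in T\cap(0,1]}\lambda_i^*(s)\,\exp\Biggl(-\int_0^1\sum_i\lambda_i^*(t)\,\dd t\Biggr)\,;
\end{equation}
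see \citet[Sections~7.1--7.3]{daley2003}.

The state of the sampler is \(Q(t)=T\cap(t-1,t]\), and its output is \(S(t)=\#Q(t)\). A \emph{rule} is a family of finite, non-negative measurable functions \(\lambda_i(t,x)\), which prescribes \(\lambda_i^*(t)=\lambda_i(t,T\cap(t-1,t))\). From \(Q(0)\), the process is built one arrival or expiry at a time. It is \emph{well defined} on \([0,t]\) if this construction almost surely reaches time \(t\). The construction fails only if arrivals accumulate or if the integrated intensity jumps from a finite value to infinity.

Our intensities will be unbounded, so we need a balance condition that also excludes these failures. For a configuration \(x\) on \([-1,1]\) that fits inside a window, let \(J(x)\) be the interval of \(t\in[0,1]\) with \(x\subset[t-1,t]\). The \emph{level} \(L(x)\) is the number of its points at negative times minus the number at positive times. During \((0,1)\), every arrival and every expiry lowers the level of \(Q(t)\) by one.

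\begin{lemma}\label{lem:balance}
Let \(p_t(x)\) be jointly measurable, with \(p_t\) a probability density on the configurations of \([t-1,t]\) for each \(t\in[0,1]\). Assume the following.
\begin{itemize}
    \item[(B1)] For almost every \(x\), and all \(s\leq t\) in \(J(x)\),
    \[
        p_t(x)+\sum_i\int_s^tp_r(x\oplus_ir)\,\dd r=p_s(x)+\sum_i\int_s^tp_r(x\oplus_i(r-1))\,\dd r<\infty\,.
    \]
    \item[(B2)] For every \(i\) and almost every \((t,x)\), \(p_t(x\oplus_it)=\lambda_i(t,x)p_t(x)\).
    \item[(B3)] If \(\psi(x)\) is the value in \textup{(B1)} for \([s,t]=J(x)\), then \(\int_{L=\ell}\psi\,\dd\Lambda\to0\) as \(\ell\to+\infty\).
\end{itemize}
Then the process with rule \(\lambda\) and initial density \(p_0\) is well defined on \([0,1]\), and \(Q(t)\) has density \(p_t\). Condition \textup{(B3)} holds whenever \(p\) is a countable sum of non-negative solutions of \textup{(B1)}, each vanishing for large \(|x|\).
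\end{lemma}

The proof is in Appendix~\ref{app:balance}.

\section{Point processes for sampling arbitrary targets}

As in \citet{stewart2026}, the arrangement of the points is governed by a function \(g\geq0\) on configurations. We assume that \(g\) is measurable, that it is \(1\)-periodic in each location, that \(\int_{\#x=y}g\,\dd\Lambda=1/y!\) on a unit interval for every \(y\), and that \(g(x)>0\) implies \(g(x')>0\) for all \(x'\subseteq x\). The simplest choice is \(g\equiv1\).

Fix any downward-closed set \(D\supseteq R\); the choice \(D=\Zd\) is always available. A \emph{schedule} is a positive non-increasing sequence \((\varepsilon_k)_{k\geq0}\) such that
\begin{equation}\label{eqn:schedule}
    \varepsilon_k\to0\,,\qquad \varepsilon_{k+1}^{-1}-\varepsilon_k^{-1}\to0\,.
\end{equation}
Put \(f_k=f+\varepsilon_k\mathbf{1}_{D\setminus R}\), and consider the rule
\begin{equation}\label{eqn:rule}
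    \lambda_i(t,x)=\frac{f_k(\#x+e_i)}{f_k(\#x)}\,\frac{g(x\oplus_it)}{g(x)}\qquad(k<t\leq k+1;\ i=1,\dots,d)\,,
\end{equation}
taken to be zero where the denominator vanishes. An initial state \(x\) is \emph{admissible} if \(\#x\in D\), \(g(x)>0\), and the process started from \(x\) is well defined on \([0,1]\). The last requirement follows from the first two for almost every \(x\), and for every \(x\) if \(g\equiv1\); see Appendix~\ref{app:balance}.

\begin{theorem}\label{thm:sampler}
Let \(\pi\) be any probability mass function on \(\Zd\), and let \((\varepsilon_k)\) be a schedule with \(\sum_k\varepsilon_k^2=\infty\), such as \(\varepsilon_k=(k+1)^{-1/2}\). From every admissible initial state, the process with rule \eqref{eqn:rule} is well defined for all time, and the law of \(S(t)\) converges to \(\pi\) in total variation as \(t\uparrow\infty\).
\end{theorem}

\begin{proof}
Let \(X(t)\) be \(Q(t)\) with its locations reduced modulo \(1\). Let \(\gamma\) be the measure \(g\Lambda\) restricted to \(\{\#x\in D\}\); its mass is at most \(e^d\). Define
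\[
    \mu_k(\dd x)=f_k(\#x)\gamma(\dd x)\,,\qquad\mu_\infty(\dd x)=f(\#x)\gamma(\dd x)\,.
\]
The measures \(\mu_k\) are equivalent to \(\gamma\) and decrease to \(\mu_\infty\), and their masses \(Z_k\) decrease to \(Z\). Under \(\mu_\infty/Z\) the counts have law \(\pi\).

Apply Lemma~\ref{lem:balance}, shifted to \([k,k+1]\), with \(p_t(x)=f_k(\#x)g(x)/Z_k\). Periodicity gives (B1), the downward closure of \(D\) and of \(\{g>0\}\) gives (B2), and splitting \(p\) according to the counts gives (B3). Hence the process carries \(\mu_k\) at time \(k\) to \(\mu_k\) at every time in \([k,k+1]\). This is the invariance found by Stewart and Sahani. From an admissible state, \eqref{eqn:likelihood} shows that the law of \(X(1)\) is absolutely continuous with respect to \(\gamma\). By induction, the process is well defined for all time and the same is true of every \(X(k)\) with \(k\geq1\).

Let \(P_k\) be the transition operator of \(X\) from time \(k\) to time \(k+1\), and set
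\[
    \mathcal{E}_k(h)=\int h^2\,\dd\mu_k-\int(P_kh)^2\,\dd\mu_k\geq0\,.
\]
The square in the theorem comes from the following weak Poincar\'e inequality, which is proved in Appendix~\ref{app:poincare}.

\begin{lemma}\label{lem:poincare}
For every \(\delta>0\) there is \(K<\infty\) such that, for all \(k\) and all measurable \(h\) with \(|h|\leq1\),
\[
    \int\{h-h(\varnothing)\}^2\,\dd\mu_0\leq\delta+K\varepsilon_k^{-2}\mathcal{E}_k(h)\,.
\]
\end{lemma}

We follow the classical route to convergence through space-time harmonic functions \citep{orey1971}. Suppose that \(|h_k|\leq1\) and that \(h_k=P_kh_{k+1}\) holds \(\gamma\)-almost everywhere for each \(k\). We claim that \(h_0\) is almost everywhere constant. For \(c\in[-1,1]\), put
\[
    \Delta_k=\mathcal{E}_k(h_{k+1})\,,\qquad V_k=\int(h_k-c)^2\,\dd\mu_k\,,\qquad B_k=\int_{\#x\notin R}(h_k-c)^2\,\dd\gamma\,.
\]
Invariance of \(\mu_k\) gives
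\begin{equation}\label{eqn:energy}
    V_k+\Delta_k=\int(h_{k+1}-c)^2\,\dd\mu_k=V_{k+1}+(\varepsilon_k-\varepsilon_{k+1})B_{k+1}\,.
\end{equation}
The sequences \(V_k\) and \(B_k\) are bounded. Summing \eqref{eqn:energy} therefore shows that \(\sum_k\Delta_k<\infty\), and that \(V_k\) converges for each \(c\). Since \(\sum_k\varepsilon_k^2=\infty\), there is a subsequence along which \(\varepsilon_k^{-2}\Delta_k\to0\) and \(h_{k+1}(\varnothing)\) converges. Take \(c\) to be this limit. By Lemma~\ref{lem:poincare}, \(V_{k+1}\to0\) along the subsequence, and hence along the whole sequence.

This does not yet prove the claim, because \(\mu_k\) loses sight of the counts outside \(R\). We need the stronger estimate \(V_k=o(\varepsilon_k)\). Let \(W_k=\int\{h_k-h_k(\varnothing)\}^2\dd\mu_0\). As \(\mu_\infty\leq\mu_k\leq\mu_0\),
\[
    Z\{h_k(\varnothing)-c\}^2\leq2V_k+2W_k\,,\qquad B_k\leq2\varepsilon_0^{-1}W_k+2e^d\{h_k(\varnothing)-c\}^2\,.
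\]
Fix \(\delta>0\). These bounds and Lemma~\ref{lem:poincare} provide \(K'\) such that \(B_{k+1}\leq\delta+K'\varepsilon_k^{-2}\Delta_k\) for all large \(k\). By \eqref{eqn:schedule},
\[
    (\varepsilon_k-\varepsilon_{k+1})\varepsilon_k^{-2}\leq\varepsilon_{k+1}^{-1}-\varepsilon_k^{-1}\to0\,.
\]
So for large \(k\) the term containing \(\Delta_k\) is absorbed by the left side of \eqref{eqn:energy}, leaving \(V_k\leq V_{k+1}+\delta(\varepsilon_k-\varepsilon_{k+1})\). Summation gives \(V_k\leq\delta\varepsilon_k\) for large \(k\), and thus \(V_k/\varepsilon_k\to0\). On the other hand, \(\mu_k/\varepsilon_k\leq\mu_{k+1}/\varepsilon_{k+1}\), so the first equality in \eqref{eqn:energy} shows that \(V_k/\varepsilon_k\) is non-decreasing. Therefore \(V_0=0\), which proves the claim.

Next, start the process at time \(0\) from two laws \(\nu,\nu'\ll\gamma\). The \(L^1\) distance between the resulting laws decreases to a limit \(\zeta\). Choose a test function \(|\phi_N|\leq1\) that attains this distance at time \(N\), and put \(h_k^N=P_k\cdots P_{N-1}\phi_N\). Each \(P_k\) is weak-\(*\) continuous on \(L^\infty(\gamma)\). A diagonal subsequence therefore has weak-\(*\) limits with \(h_k=P_kh_{k+1}\) and \(\int h_0\,\dd(\nu-\nu')=\zeta\). The claim gives \(\zeta=0\). The same holds for any integer starting time \(n\), since \((\varepsilon_{n+k})_{k\geq0}\) satisfies the same hypotheses.

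Finally, compare our process with one started from \(\mu_n/Z_n\) at time \(n\geq1\). By invariance and monotonicity of the \(\mu_k\), the law of the latter dominates \(\mu_\infty/Z_n\) at all later times. Consequently
\[
    \limsup_{t\uparrow\infty}\,\bigl\|\pr(X(t)\in\cdot\,)-\mu_\infty/Z\bigr\|_{\mathrm{TV}}\leq1-Z/Z_n\,.
\]
Letting \(n\uparrow\infty\) and passing to the counts completes the proof.
\end{proof}

\begin{example}[Downward-Closed Support]
If \(R\) is downward closed, take \(D=R\). Then \(f_k=f\), the schedule disappears, and we recover Theorem~1 of \citet{stewart2026} with its full family of functions \(g\).
\end{example}

\begin{example}[Fixed Total]
Consider a Boltzmann machine conditioned to have exactly \(n\geq1\) active units. Every single arrival or expiry leads out of its support. Theorem~\ref{thm:sampler} applies with \(D=\{y\in\{0,1\}^d:|y|\leq n\}\).
\end{example}

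For \(g\equiv1\), simulation needs only one addition to the algorithm of Stewart and Sahani, which is to refresh the rates at integer times.

\begin{algo}[Simulation for Constant \(g\)]
Start at \(t=0\) with a queue of points in \((-1,0]\) whose counts \(s\) lie in \(D\), and repeat the following steps.
\begin{enumerate}
    \item Set \(k=\lfloor t\rfloor\) and \(\lambda_i=f_k(s+e_i)/f_k(s)\). Draw an exponential time \(\tau\) with rate \(\sum_i\lambda_i\).
    \item Advance \(t\) to the earliest of \(t+\tau\), the next expiry time, and \(k+1\).
    \item In the first case, add a point at \(t\) on a component drawn in proportion to \(\lambda_i\). In the second, remove the oldest point. Update \(s\).
\end{enumerate}
\end{algo}

\section{Properties of sliding-window samplers}

\subsection{The critical schedule}

A Metropolis chain crosses a state of weight \(\varepsilon\) in about \(\varepsilon^{-1}\) steps, so one might expect \(\sum_k\varepsilon_k=\infty\) to be enough. It is not. A point whose expiry leads out of \(R\) is replaced after a delay of order \(\varepsilon_k\), so the gaps between points change by steps of that order. The following result is proved in Appendix~\ref{app:sharp}.

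\begin{proposition}\label{pro:sharp}
If a schedule has \(\sum_k\varepsilon_k^2<\infty\), then there is a target with support \(\{0,2\}\) for which the conclusion of Theorem~\ref{thm:sampler} fails, with \(D=\{0,1,2\}\) and \(g\equiv1\).
\end{proposition}

\subsection{Sampling in equilibrium}

We now ask when a schedule is needed at all. Let \(\hat Q(t)\) be \(Q(t)\) translated to \((0,1]\). A rule is \emph{autonomous} if \(\lambda_i(t,x)\) depends only on the translated configuration. An \emph{equilibrium sampler} for \(\pi\) is an autonomous rule together with an invariant law \(\nu\) for \(\hat Q\), such that the counts have law \(\pi\) under \(\nu\), and \(\hat Q(t)\) converges to \(\nu\) in total variation from \(\nu\)-almost every initial state.

Listing the labels in the window from oldest to newest gives a word \(w\) over \(\{1,\dots,d\}\), with count vector \(\#w\). The word changes by \emph{moves} of two kinds, arrivals \(w\to wi\) and expiries \(iw\to w\). A \emph{marking} of \(w\) is a factorization \(w=uv\), written \(u|v\), and its level is the length of \(u\) minus the length of \(v\). The bar represents the latest integer time. Given a set \(C\) of moves, let \(\Gamma(C)\) be the directed graph whose vertices are all markings of the words occurring in \(C\), and whose edges are
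\begin{align*}
    u|v&\to u|vi&&\text{if }(uv\to uvi)\in C\,,\\
    iu|v&\to u|v&&\text{if }(iuv\to uv)\in C\,,\\
    |w&\to w|&&\text{for every word }w\text{ occurring in }C\,.
\end{align*}
An edge of the last kind is a \emph{tick} with count \(\#w\). This discretization of time is akin to the corner-point abstraction of timed automata \citep{bouyer2008}. A \emph{circulation} is a weighting of the edges for which inflow equals outflow at each vertex.

\begin{theorem}\label{thm:equilibrium}
For a probability mass function \(\pi\) on \(\Zd\) with \(R\neq\{0\}\), the following are equivalent.
\begin{itemize}
    \item[(a)] There is an equilibrium sampler for \(\pi\).
    \item[(b)] Some stationary, ergodic, regular point process on \(\mathbb{R}\) has \(S(0)\sim\pi\).
    \item[(c)] For some non-empty set \(C\) of moves, \(\Gamma(C)\) is strongly connected and carries a strictly positive circulation \(\varphi\) such that
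    \[
        \sum_{w:\,\#w=y}\varphi(\,|w\to w|\,)=\pi(y)\quad(y\in\Zd)\,,
    \]
    and such that the total flow through level \(\ell\) tends to \(0\) as \(\ell\to+\infty\).
\end{itemize}
\end{theorem}

For finite \(R\), the condition on levels is vacuous and (c) amounts to finitely many linear programmes. Condition (b) allows unlimited memory and hidden variables. It also covers ergodic cyclostationary processes with \(S(t)\sim\pi\) for all \(t\), since a uniform shift makes them stationary. None of these freedoms enlarges the class of targets.

\begin{proof}
We first show that (a) implies (c). Run the sampler in equilibrium, and let \(C\) consist of the moves that occur with positive probability. Regularity ensures that no two events coincide. Placing the bar at \(\lfloor t\rfloor\) turns the process into a path in \(\Gamma(C)\) that ticks at the integer times. Let \(\varphi(e)\) be the probability that the edge \(e\) is used during \((0,1]\). By stationarity, \(\varphi\) is a circulation with the required weights on ticks. The flow through level \(\ell\) is at most \(\pr(|S(0)|\geq\ell)\).

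Every tick has positive weight, because a word that occurs is held for a positive time. For a move in \(C\), consider the mean measure of the pairs consisting of the time \(t\in(0,1)\) of the move and the translated contents of the open window at that time. By stationarity, this is the product of Lebesgue measure and a non-zero measure. The bar lies at position \(1-t\), so it falls in each gap of the window with positive probability. Thus \(\varphi\) is strictly positive. Convergence in total variation makes the process ergodic under the unit shift. Its path therefore uses every edge infinitely often, and \(\Gamma(C)\) is strongly connected.

We next show that (c) implies (b). Consider the Markov chain on the edges of \(\Gamma(C)\) that leaves each vertex with probabilities proportional to \(\varphi\). Let \(\varphi_0\) be the restriction of \(\varphi\) to ticks, which is a probability measure, and let \(\mathsf{K}\) be the transition kernel with the transitions into ticks removed. Then \(\varphi=\varphi_0+\varphi\mathsf{K}\). The mass that \(\varphi\mathsf{K}^n\) gives to edges entering level \(\ell\) is at most the flow through level \(\ell+n\), which tends to \(0\). Hence \(\varphi=\sum_{n\geq0}\varphi_0\mathsf{K}^n\). It follows that a tick with law \(\varphi_0\) is almost surely followed by another tick, again with law \(\varphi_0\). The chain is therefore recurrent, and it is irreducible by assumption.

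Fix a word \(o\) occurring in \(C\), and cut the trajectory into pieces after each move that produces \(o\). There are finitely many cutting edges, so the pieces form an irreducible, positive recurrent Markov chain. Take its two-sided stationary version, which is ergodic. By uniqueness of the invariant measure of a recurrent chain, the mean number of ticks with count \(y\) in a piece is \(\chi\pi(y)\) for a constant \(\chi\in(0,\infty)\).

Erasing the bars and the ticks leaves a walk \((w_n)_{n\in\mathbb{Z}}\) along moves of \(C\), indexed from the start of piece \(0\). Define
\[
    \theta_n=E\bigl(\text{number of ticks made at step }n\bigm|(w_j)_{j\in\mathbb{Z}}\bigr)\,.
\]
A letter arrives to the right of the bar and can expire only from its left, whilst a tick requires the left part to be empty. Exactly one tick therefore occurs during the life of each letter. Taking conditional expectations gives, for every letter,
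\begin{equation}\label{eqn:life}
    \sum_{n:\ \text{the letter is present at step }n}\theta_n=1\,.
\end{equation}

We will use the \(\theta_n\) as holding times, so they must be positive. A \emph{lift} of a walk is a path in \(\Gamma(C)\) that reduces to the walk when bars and ticks are erased. The following lemma is proved in Appendix~\ref{app:lift}. The walk it provides corresponds to the forgetful cycles of \citet{asarin2015}.

\begin{lemma}\label{lem:lift}
Every finite walk in \(C\) has a lift starting at any given marking of its first word, and a lift ending at any given marking of its last word. If \(\Gamma(C)\) is strongly connected, then some closed walk \(\beta\) at \(o\) has lifts from every marking of \(o\) to every marking of \(o\).
\end{lemma}

Almost surely, \(\beta\) occurs both before and after step \(n\). Place a tick at step \(n\), extend it backwards and forwards to these two occurrences, and use them to rejoin the actual trajectory. This changes finitely many pieces and leaves \((w_j)\) unchanged. There are countably many such substitutions, and by the Markov property each maps events of positive probability to events of positive probability. The event \(\{\theta_n=0\}\) depends only on \((w_j)\). If it had positive probability, then with positive probability it would occur together with a tick at step \(n\), contradicting the definition of \(\theta_n\). Hence all \(\theta_n\) are positive.

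Hold \(w_n\) for time \(\theta_n\), and place a point at each arrival. By \eqref{eqn:life}, the words in the unit window of this point process are exactly the \(w_n\). The mean time per piece spent at count \(y\) is \(\chi\pi(y)\). To obtain regularity, move each point by an independent amount, uniform on \((-\delta,\delta)\), where \(3\delta\) is the shortest holding time adjacent to its arrival or its expiry. This preserves the order of all events and the conditional mean of each holding time.

The timed pieces form a stationary ergodic sequence with mean duration \(\chi\). Bias its law by the duration of piece \(0\), and place the origin uniformly in that piece. The result is a stationary ergodic point process with \(S(0)\sim\pi\). Given \((w_j)\), the moved points are independent and have densities, and only finitely many of them can fall in a bounded interval. Every deterministic translate of the moved process is therefore regular. The stationary law is absolutely continuous with respect to a mixture of these translates, so it is regular too.

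It remains to show that (b) implies (a). We replace the intensity of the given process \(T\) by its conditional mean given the window. This is a Markovian projection \citep{bremaud1981,larsson2024}, and Lemma~\ref{lem:balance} lets us carry it out without moment assumptions. Let \(j\) be the Janossy density of \(T\) on \((-1,1)\). Then \(Q(t)\) has density
\[
    p_t(x)=\iint j(x^-\cup x\cup x^+)\,\Lambda(\dd x^-)\Lambda(\dd x^+)\,,
\]
where \(x^-\subset(-1,t-1)\) and \(x^+\subset(t,1)\). A given pair \((x^-,x^+)\) contributes for an interval of times. Both sides of (B1) equal the integral of \(j\) over the pairs whose interval meets \([s,t]\): the left side sorts them by the end of the interval, and the right side by its start. In particular, \(\int_{L=\ell}\psi\,\dd\Lambda\) is the probability that \(Q\) visits level \(\ell\) during \([0,1]\). This is at most \(\pr(|S(0)|\geq\ell)\), which gives both the finiteness in (B1) and (B3).

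Let \(\nu\) be the law of \(\hat Q(0)\). Let \(\rho_i\) be the mean measure of the translated open windows seen by the arrivals on component \(i\) during \((0,1)\). At most \(n+1\) of these arrivals see exactly \(n\) points, so \(\rho_i(|x|=n)\leq n+1\). As \(T\) has a conditional intensity,
\[
    \rho_i(A)=E\int_0^1\mathbf{1}_A(\hat Q(t))\lambda_i^*(t)\,\dd t\,,
\]
and so \(\rho_i\ll\nu\). Define an autonomous rule by a finite version of \(\lambda_i=\dd\rho_i/\dd\nu\). By the Mecke formula and stationarity, \(p_t(x\oplus_it)\,\dd t\,\Lambda(\dd x)\) becomes \(\dd t\otimes\rho_i\) after translation. This is (B2), so \(\nu\) is invariant for the rule. We conclude with the following criterion, proved in Appendix~\ref{app:converge}.

\begin{lemma}\label{lem:converge}
Let \(\nu\) be invariant for an autonomous rule. Suppose that a bounded function \(h\) is \(\nu\)-almost everywhere constant whenever, in equilibrium, \(h(\hat Q(t))=h(\hat Q(0))\) almost surely for each \(t\in[0,1]\). Then \(\hat Q(t)\) converges to \(\nu\) in total variation from \(\nu\)-almost every state.
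\end{lemma}

Almost surely, \(T\) has \(p_0(Q(0))>0\) and has no arrival at which the corresponding \(\lambda_i\) vanishes. Along \(T\), we also have \(\int_0^1\lambda_i(\hat Q(t))\,\dd t<\infty\). Indeed, the part of the integral with \(|S(t)|=n\) has mean at most \(n+1\), and only finitely many \(n\) occur. By \eqref{eqn:likelihood}, the law of \(T\) on \((-1,1)\) is absolutely continuous with respect to that of the new process. Any \(h\) as in Lemma~\ref{lem:converge} therefore defines a shift-invariant function \(h(\hat Q(0))\) of \(T\), and this is constant by ergodicity.
\end{proof}

When \(\pi(0)>0\), the obstruction in Theorem~\ref{thm:equilibrium} applies even if we ask only for a limiting distribution. Suppose that a \(1\)-periodic rule, started from the empty window, has limiting count distribution \(\pi\). The empty window is then a positive recurrent state at integer times. The cyclostationary version of this regenerative process gives (b). So if (c) fails, the schedule in Theorem~\ref{thm:sampler} cannot be replaced by any periodic rule.

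\subsection{Connection to the geometry of the support}

Call \(R\) \emph{connected} if any two of its elements are joined within \(R\) by steps \(\pm e_i\). By (c), an equilibrium sampler can exist only on a connected support. One further local condition is sufficient, as we prove in Appendix~\ref{app:support}.

\begin{proposition}\label{pro:support}
Suppose that \(R\) is connected, and that at least one of \(y-e_i\) and \(y+e_i\) lies in \(R\) whenever \(y\in R\) and \(y_i>0\). Then every target with support \(R\) has an equilibrium sampler. For \(d=1\), a target has an equilibrium sampler if and only if its support is \(\{0\}\) or an interval with at least two elements.
\end{proposition}

In higher dimensions, no condition on the support alone can be both necessary and sufficient.

\begin{example}[Two Units, at Least One Active]
Let \(R=\{e_1,e_2,e_1+e_2\}\). The only moves are \(1\to12\to2\to21\to1\). Arrivals thus alternate between the components, and stationarity forces \(E(S_1)=E(S_2)\), that is, \(\pi(e_1)=\pi(e_2)\). Conversely, \(\Gamma(C)\) is the union of the cycles
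\[
    1|\;\to\;1|2\;\to\;|2\;\to\;2|\;\to\;2|1\;\to\;|1\;\to\;1|\,,\qquad
    12|\;\to\;2|\;\to\;2|1\;\to\;|1\;\to\;|12\;\to\;12|\,,
\]
and the image of the second under exchange of the labels. If \(\pi(e_1)=\pi(e_2)\), give these cycles the weights \(\pi(e_1)\), \(\pi(e_1+e_2)/2\) and \(\pi(e_1+e_2)/2\) to obtain (c). Hence an equilibrium sampler exists exactly when \(\pi(e_1)=\pi(e_2)\).
\end{example}

\section{Application: targets with lower bounds on the counts}\label{sec:application}

In the neural interpretation of these samplers, it is natural to require each neuron to maintain a minimum count, or the total activity to stay within a band. For such targets we can write down an equilibrium sampler. Define the blocked components at \(y\in R\) by
\[
    I(y)=\{i:y_i>0,\ y-e_i\notin R\}\,,
\]
and put \(I(y)=\varnothing\) for \(y\notin R\). We assume that a blocked component can be raised without blocking another:
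\begin{equation}\label{eqn:raise}
    y+e_i\in R\quad\text{and}\quad I(y+e_i)\subseteq I(y)\qquad(y\in R;\ i\in I(y))\,.
\end{equation}
Downward-closed sets and upward-closed sets are connected and satisfy \eqref{eqn:raise}. So do the boxes \(\prod_i\{a_i,\dots,b_i\}\) with \(a_i<b_i\), and the bands \(\{y\in\Zd:a\leq|y|\leq b\}\) with \(a<b\).

For \(y\in R\), set
\[
    \sigma(y)=\min_{i\in I(y)}\frac{\pi(y+e_i)}{|y|+1}\,,\qquad r(y)=\pi(y)-\sum_{i:\,i\in I(y-e_i)}(y_i-1)\sigma(y-e_i)\,,
\]
where \(\sigma(y)\) is needed only if \(I(y)\neq\varnothing\). Each \(\sigma(y-e_i)\) in the sum is at most \(\pi(y)/|y|\), so \(r(y)>0\).

We attach to each \(y\in R\) a function \(q_y\) on configurations of \([0,1]\) and a coefficient \(c(y)\). If \(I(y)=\varnothing\), let \(q_y(x)=\mathbf{1}\{\#x=y\}\) and \(c(y)=y!\,r(y)\). Otherwise, let
\[
    n=\sum_{i\in I(y)}y_i\,,\qquad\kappa=1+\frac{r(y)}{\sigma(y)}\,,\qquad c(y)=y!\,\sigma(y)\frac{(n+\kappa)(n+\kappa-1)}{\kappa}\,.
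\]
Write \(a\leq b\) for the first and last locations in \(x\) with labels in \(I(y)\), and define
\[
    q_y(x)=\begin{cases}
        1-(1-a)^\kappa-b^\kappa+(b-a)^\kappa&\text{if }\#x=y\,,\\
        \kappa(b-a)^{\kappa-1}&\text{if }\#x=y+e_i\text{ and both }a\text{ and }b\text{ have label }i\,,\\
        0&\text{otherwise}\,.
    \end{cases}
\]

\begin{proposition}\label{pro:explicit}
Suppose that \(R\) is connected and satisfies \eqref{eqn:raise}, and let \(p=\sum_{y\in R}c(y)q_y\). Then the autonomous rule
\[
    \lambda_i(x)=\frac{p(x\oplus_i1)}{p(x)}\quad(i=1,\dots,d)\,,
\]
taken to be zero where \(p(x)=0\), is an equilibrium sampler for \(\pi\) with invariant density \(p\). From \(\Lambda\)-almost every initial state with counts in \(R\), the counts remain in \(R\) and converge to \(\pi\) in total variation.
\end{proposition}

The proof is in Appendix~\ref{app:explicit}. The constant \(Z\) cancels from the rule, which uses \(f\) only within four lattice steps of the current counts. For downward-closed \(R\), it reduces to \(f(y+e_i)/f(y)\). To initialize the sampler, one may choose any \(y\in R\) and scatter its points uniformly.

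\begin{example}[The Zero-Truncated Poisson Distribution]
Let \(d=1\), \(f(0)=0\) and \(f(y)=\xi^y\) for \(y\geq1\). Then \(\kappa=1+4/\xi\). With three or more points in the window, the intensity is \(\xi\). With a single point whose remaining life is \(a\), it is
\[
    \frac{\kappa(1-a)^{\kappa-1}+2/(\kappa+1)}{1-a^\kappa-(1-a)^\kappa}\,.
\]
This is not integrable as \(a\downarrow0\), so a second point arrives before the first expires.
\end{example}

\section{Discussion}

Every count distribution is the limiting distribution of a sliding-window sampler. Sampling in equilibrium is more restrictive, and Theorem~\ref{thm:equilibrium} describes the restriction exactly.

Our results concern convergence and make no claim about efficiency. Theorem~\ref{thm:sampler} gives no rate, and we expect the sampler to be slow when the support has widely separated parts. The sampler in Theorem~\ref{thm:equilibrium} is defined through conditional expectations, and we have a closed form only under \eqref{eqn:raise}. It would be useful to find one under the weaker hypothesis of Proposition~\ref{pro:support}, and to know whether the second condition in \eqref{eqn:schedule} can be dropped.

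\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

Write \(J(x)=[t_0,t_1]\) and \(\lambda=\sum_i\lambda_i\). Let \(\mathsf{M}_x\) be the measure on \(J(x)\) with an atom of size \(p_{t_0}(x)\) at \(t_0\) and with density \(b(s)=\sum_ip_s(x\oplus_i(s-1))\). Its mass is \(\psi(x)\). By (B1) and (B2), for almost every \(x\) the function \(t\mapsto p_t(x)\) is absolutely continuous with derivative \(b(t)-\lambda(t,x)p_t(x)\). Hence
\begin{equation}\label{eqn:duhamel}
    p_t(x)=\int_{[t_0,t]}\exp\Biggl(-\int_s^t\lambda(r,x)\,\dd r\Biggr)\mathsf{M}_x(\dd s)\,.
\end{equation}
This holds even when \(\lambda\) is not integrable. For the upper bound, replace \(\lambda\) by \(\min(\lambda,n)\) and let \(n\uparrow\infty\). For the lower bound, solve the equation from any \(s\) with \(\int_s^t\lambda<\infty\), and take the supremum over such \(s\).

Let \(\mathsf{M}(\dd x,\dd s)=\Lambda(\dd x)\mathsf{M}_x(\dd s)\) and \(\mathsf{M}_0=p_0\Lambda\otimes\delta_0\). Let \(\mathsf{K}\) be the sub-Markov kernel that sends a state and its entrance time to the next state and its entrance time, provided the latter is less than \(1\). By \eqref{eqn:duhamel} and (B2), arrivals contribute \(p_t(x\oplus_it)\,\dd t\,\Lambda(\dd x)\) to \(\mathsf{M}\mathsf{K}\), and expiries contribute \(p_{t_1}(x)\Lambda(\dd x)\) on \(\{t_1<1\}\). By the Mecke formula, these are respectively the atoms of \(\mathsf{M}\) at times \(t_0>0\) and its part with density \(b\). Therefore
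\begin{equation}\label{eqn:renewal}
    \mathsf{M}=\mathsf{M}_0+\mathsf{M}\mathsf{K}\,.
\end{equation}
Each step lowers the level by one, so \(\mathsf{M}\mathsf{K}^n(L=\ell)\leq\mathsf{M}(L=\ell+n)\), which tends to \(0\) by (B3). Iterating \eqref{eqn:renewal} gives \(\mathsf{M}=\sum_{n\geq0}\mathsf{M}_0\mathsf{K}^n\). Now \eqref{eqn:duhamel} says that \(p_t\) is the density of \(Q(t)\) on the event that the construction reaches time \(t\). As \(p_t\) has mass \(1\), this event is almost sure.

For the last assertion, take any non-negative solution of (B1). Integrate the right side of (B1) over level \(\ell\) and the left side over level \(\ell+1\), with \([s,t]=J(x)\). The Mecke formula gives
\[
    \int_{L=\ell}\psi\,\dd\Lambda\leq\int_{|x|=\ell}p_0\,\dd\Lambda+\int_{L=\ell+1}\psi\,\dd\Lambda\,.
\]
If the solution vanishes for large \(|x|\), iteration yields \(\int_{L=\ell}\psi\,\dd\Lambda\leq\int_{|x|\geq\ell}p_0\,\dd\Lambda\). This bound passes to countable sums and implies (B3).\qed

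\medskip

We also justify the remark on admissibility. With \(p_t(x)=f_0(\#x)g(x)/Z_0\), the lemma shows that almost every state with \(\#x\in D\) and \(g(x)>0\) is admissible. If \(g\equiv1\), then between the finitely many expiries in \([0,1]\) the counts follow a pure-birth chain with rates \(f_0(y+e_i)/f_0(y)\). If this chain could explode, then by the Markov property it could do so within time \(1/2\) from some \(y\in D\). The states with count \(y\) and no expiry before time \(1/2\) would form a non-null set of inadmissible states. Hence the chain does not explode, and every state with counts in \(D\) is admissible.

\subsection{Proof of Lemma~\ref{lem:poincare}}\label{app:poincare}

Fix \(k\) and \(h\). For \(t\in[0,1]\) and a configuration \(x\) on \((0,1)\), put
\[
    H_t(x)=E\{h(X(k+1))\mid X(k+t)=x\}\,,\qquad\nabla_i(t,x)=H_t(x\oplus_it)-H_t(x)\,,
\]
where paths on which the construction fails contribute zero. For \(\gamma\)-almost every \(x\), the rates \(\lambda_i(k+t,x)\) are integrable in \(t\). Conditioning on the first event shows that, between the locations of \(x\), the function \(t\mapsto H_t(x)\) is absolutely continuous with derivative \(-\sum_i\lambda_i(k+t,x)\nabla_i(t,x)\). At a location \(s\) of \(x=x'\oplus_is\), the old point expires, so
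\begin{equation}\label{eqn:touch}
    H_{s-}(x)=H_s(x')\,.
\end{equation}
The jump of \(H_t(x)\) at \(s\) is therefore \(\nabla_i(s,x')\). Let \(\omega(x)\) be the total variation of \(t\mapsto H_t(x)\) on \([0,1]\). Since \(H_1=h\), \eqref{eqn:touch} gives
\begin{equation}\label{eqn:chain}
    |h(x)-h(x')|\leq\omega(x)+\omega(x')\,.
\end{equation}

Start the process from \(\mu_k/Z_k\) at time \(k\). Then \(H_t(X(k+t))\) is a bounded martingale whose increment over \([0,1]\) has second moment \(\mathcal{E}_k(h)/Z_k\). It jumps by \(\nabla_i\) at each arrival on component \(i\). Compensating the sum of its squared jumps gives
\[
    \sum_i\int\!\!\int_0^1f_k(\#x+e_i)\,g(x\oplus_it)\,\nabla_i(t,x)^2\,\dd t\,\Lambda(\dd x)\leq\mathcal{E}_k(h)\,.
\]
For \(y\in D\), the Cauchy--Schwarz inequality and the Mecke formula now yield
\[
    A(y):=\sum_i\int_{\#x=y-e_i}\int_0^1|\nabla_i(t,x)|\,g(x\oplus_it)\,\dd t\,\Lambda(\dd x)\leq\Biggl(\frac{|y|\,\mathcal{E}_k(h)}{y!\,f_k(y)}\Biggr)^{1/2}\,.
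\]
Adding the jump and continuous parts of \(\omega\), and using \((\varepsilon_k/\varepsilon_0)f_0\leq f_k\leq f_0\), we obtain
\begin{equation}\label{eqn:omega}
    \int_{\#x=y}\omega\,\dd\gamma\leq A(y)+\sum_{i:\,y+e_i\in D}\frac{f_k(y+e_i)}{f_k(y)}A(y+e_i)\leq C_y\,\varepsilon_k^{-1}\mathcal{E}_k(h)^{1/2}\,,
\end{equation}
where \(C_y\) depends on neither \(k\) nor \(h\).

Suppose that the lemma fails for some \(\delta\). Its left side is at most \(4Z_0\), so there is a sequence of pairs \((k,h)\) along which the left side exceeds \(\delta\) and \(\varepsilon_k^{-2}\mathcal{E}_k(h)\to0\). By \eqref{eqn:omega}, \(\omega\to0\) in \(\gamma\)-measure. Deleting the last point maps \(\gamma\) to a finite measure that is absolutely continuous with respect to \(\gamma\), by the downward closure of \(D\) and of \(\{g>0\}\). Composition with this map thus preserves convergence in measure. Induction on \(|x|\) using \eqref{eqn:chain} shows that \(h-h(\varnothing)\to0\) in \(\gamma\)-measure. These functions are bounded, and \(\mu_0\) is finite with \(\mu_0\ll\gamma\). They therefore tend to \(0\) in \(L^2(\mu_0)\), a contradiction.\qed

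\subsection{Proof of Proposition~\ref{pro:sharp}}\label{app:sharp}

Let \(f(0)=f(2)=A\), so that \(\pi(0)=2/3\) for every \(A>0\). Start with points at \(t_1=-3/4\) and \(t_2=-1/4\). During \((k,k+1]\), the intensity is \(A/\varepsilon_k\) at count \(1\) and zero at count \(2\). Let \(\delta_n\) be a fresh waiting time with the former hazard, started at \(t_n+1\), and put \(t_{n+2}=t_n+1+\delta_n\). As long as \(\delta_n<t_{n+1}-t_n\), these are the points of the sampler and its window is non-empty.

Put \(U_n=\sum_{j\leq n}(-1)^j\delta_j\), and let \(N\) be the first \(n\) with \(|U_n|\geq1/8\). The recursion gives
\[
    |t_{n+2}-t_{n+1}-1/2|=|U_n|\,.
\]
If \(N=\infty\), all gaps exceed \(3/8\) and all delays are below \(1/4\), so the window is never empty.

Let \(m_n\) be the mean of \(\delta_n\) given the earlier delays. The hazard is non-decreasing in time and \(t_n\) is increasing for \(n\leq N\), so \(m_n\) is non-increasing for \(n\leq N\). The alternating sums of the \(m_n\) up to \(N\) are thus at most \(m_1\leq\varepsilon_0/A\) in absolute value. Also \(t_n+1\geq\lfloor(n-1)/2\rfloor\), so the conditional variance of \(\delta_n\) is at most \(2A^{-2}\varepsilon_{\lfloor(n-1)/2\rfloor}^2\). The martingale \(\sum_{j\leq n}(-1)^j(\delta_j-m_j)\) therefore has variance at most \(4A^{-2}\sum_k\varepsilon_k^2\). By Doob's inequality, \(\pr(N=\infty)\geq1/2\) for large \(A\). Then \(\pr(S(t)=0)\leq1/2<\pi(0)\) for all \(t\).\qed

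\subsection{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

It suffices to prove the first statement for a single move. Every marking can follow a move, after a tick if the move is an expiry and the left part is empty. Every marking of the new word can be reached. The only case not given directly by an edge is \(wi|\) after the arrival \(w\to wi\), and this is reached by \(|w\to|wi\to wi|\).

The second statement says that a certain semigroup of non-negative matrices contains a positive matrix; compare \citet{protasov2012}. We argue directly. Let \(M\) be the set of markings of \(o\). For \(z\in M\) and a closed walk \(\alpha\) at \(o\), let \(z\alpha\subseteq M\) be the non-empty set of endpoints of the lifts of \(\alpha\) from \(z\).

Suppose that the bars of \(z,z'\in M\) are separated by a single letter \(i\). Take a closed walk \(\alpha\) at \(o\) that is long enough for every letter of its final word to have arrived during it. Let \(w\to wi\) be the arrival of the separating letter. From \(|w\), ticking just before this move gives \(w|i\), and ticking just after it gives \(wi|\). Both markings can follow the rest of \(\alpha\) without ticks, because the separating letter does not expire. Extending backwards from \(|w\), we find \(z''\in M\) with \(z,z'\in z''\alpha\).

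Let \(H\) be a set of the form \(z\beta\) of the largest possible size. Amongst closed walks at \(o\), choose \(\beta\) to maximize the size of \(G=\{z\in M:z\beta=H\}\). If \(G\neq M\), there are adjacent markings \(z\in G\) and \(z'\notin G\). With \(z''\) and \(\alpha\) as above, \(z''\alpha\beta\supseteq H\cup z'\beta\), so \(z'\beta\subseteq H\). By strong connectivity, there is a closed walk \(\alpha'\) with \(z\in z'\beta\alpha'\). Every element of \(G\cup\{z'\}\) is then sent by \(\beta\alpha'\beta\) to a set containing \(H\), and hence equal to \(H\). This contradicts the choice of \(\beta\), so \(G=M\). Finally, every marking is the endpoint of some lift of \(\beta\), so \(H=M\).\qed

\subsection{Proof of Lemma~\ref{lem:converge}}\label{app:converge}

We use the following theorem of \citet{pichor2000}. Consider a strongly continuous semigroup of Markov operators on an \(L^1\) space, one of which dominates a non-zero positive integral operator. If it has exactly one invariant density, and this density is positive almost everywhere, then every density converges to it in \(L^1\).

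Apply this to the evolution of densities in \(L^1(\nu)\). The semigroup is strongly continuous, because it is a conditional expectation of the measurable, measure-preserving shift flow of the stationary process. By \eqref{eqn:likelihood}, the law of \(\hat Q(1)\) given \(\hat Q(0)\) is absolutely continuous with respect to \(\Lambda\). Invariance then gives \(\nu\ll\Lambda\), and shows that this conditional law is absolutely continuous with respect to \(\nu\) for \(\nu\)-almost every initial state. The operator at time \(1\) is thus an integral operator.

The density \(1\) is invariant. If \(\phi\) is any invariant density, then in equilibrium
\[
    \phi(\hat Q(t))=E\{\phi(\hat Q(0))\mid\hat Q(t)\}\,.
\]
The left side has the same law as \(\phi(\hat Q(0))\), so the strict form of Jensen's inequality forces these two variables to agree almost surely. The hypothesis, applied to \(\arctan\phi\), gives \(\phi=1\). The theorem now applies to the law of \(\hat Q(1)\) from \(\nu\)-almost every state.\qed

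\subsection{Proof of Proposition~\ref{pro:support}}\label{app:support}

The case \(R=\{0\}\) is trivial. Otherwise, let \(C\) contain all moves between words with counts in \(R\). Any such word \(iw\) can be rotated to \(wi\) in two moves, through \(w\) or through \(iwi\). If \(y\) and \(y+e_i\) both lie in \(R\), rotations therefore let us pass between these counts by inserting or deleting the letter \(i\) at any position. In particular, any letter can be relocated, so all words with the same count communicate. As \(R\) is connected, all words with counts in \(R\) communicate.

In \(\Gamma(C)\), a rotation takes \(iu|v\) to \(u|vi\). A full set of rotations followed by a tick is a cycle through \(w|\) and \(|w\), whose only tick has count \(\#w\). We call it the rotation cycle of \(w\). Every marking \(u|v\) lies on the rotation cycle of \(vu\). The edges \(|w\to|wi\) and \(iw|\to w|\) join these cycles according to the moves in \(C\). Hence \(\Gamma(C)\) is strongly connected.

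Enumerate the edges and choose a cycle through each. Give the \(j\)th cycle a positive weight so small that its ticks with count \(y\) carry at most \(2^{-j}\pi(y)\), for every \(y\). Add these cycles together, and make up the deficit at each \(y\) with a rotation cycle. Between consecutive ticks, a cycle visits level \(\ell\) at most once, and only if the earlier tick has at least \(\ell\) letters. The flow through level \(\ell\) is thus at most \(\sum_{|y|\geq\ell}\pi(y)\). So the sum is a finite, strictly positive circulation satisfying (c).

For \(d=1\), the connected supports are the intervals, and a singleton admits no move. The last statement follows from Theorem~\ref{thm:equilibrium}.\qed

\subsection{Proof of Proposition~\ref{pro:explicit}}\label{app:explicit}

We begin with the law of the counts. Suppose that \(I(y)\neq\varnothing\). The extremes \(a\leq b\) of \(n\) independent uniform variables satisfy
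\[
    E\{(1-a)^\kappa\}=E(b^\kappa)=\frac{n}{n+\kappa}\,,\qquad E\{(b-a)^\kappa\}=\frac{n(n-1)}{(n+\kappa)(n+\kappa-1)}\,.
\]
At count \(y+e_i\) with \(i\in I(y)\), there are \(n+1\) points with labels in \(I(y)\), and both extremes have label \(i\) with probability \(y_i(y_i+1)/\{n(n+1)\}\). It follows that
\[
    \int_{\#x=y}q_y\,\dd\Lambda=\frac{\kappa(\kappa-1)}{y!\,(n+\kappa)(n+\kappa-1)}\,,\qquad\int_{\#x=y+e_i}q_y\,\dd\Lambda=\frac{\kappa y_i}{y!\,(n+\kappa)(n+\kappa-1)}\,.
\]
So \(c(y)q_y\) puts mass \(r(y)\) on \(y\), and mass \(y_i\sigma(y)\) on \(y+e_i\) for each \(i\in I(y)\). The same is trivially true when \(I(y)=\varnothing\). By the definition of \(r\), the function \(p\) is a probability density whose counts have law \(\pi\).

Next we verify Lemma~\ref{lem:balance} for the translates of \(p\). Translated locations decrease at unit speed, so (B1) for \(q_y\) reads
\begin{equation}\label{eqn:transport}
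    \frac{\dd}{\dd t}q_y(x-t)\Big|_{t=0}=\sum_j\{q_y(x\oplus_j0)-q_y(x\oplus_j1)\}\,.
\end{equation}
The terms with \(j\notin I(y)\) cancel, because \(q_y\) ignores the locations on those components. The first expression defining \(q_y\) vanishes when \(a=0\) or \(b=1\), and the second requires both extremes to carry the surplus label. The terms with \(j\in I(y)\) therefore vanish unless \(\#x=y\), and so does the left side. If \(\#x=y\) and \(I(y)\neq\varnothing\), both sides equal \(\kappa b^{\kappa-1}-\kappa(1-a)^{\kappa-1}\). This proves \eqref{eqn:transport}, and hence (B1) and (B3) for \(p\).

Strict convexity of \(s\mapsto s^\kappa\) shows that \(q_y(x)>0\) whenever \(\#x=y\) and no point with a label in \(I(y)\) lies at \(0\) or \(1\). For configurations on \((0,1)\), it follows that \(p(x)>0\) exactly when \(\#x\in R\). If \(q_y(x\oplus_j1)>0\), then \(\#x\) is \(y\), \(y-e_j\) or \(y+e_i-e_j\), where in the last two cases \(j\notin I(y)\) and \(i\in I(y)\). By \eqref{eqn:raise}, all these counts lie in \(R\). This proves (B2), so \(p\) is invariant and the counts remain in \(R\).

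It remains to check the hypothesis of Lemma~\ref{lem:converge}. Call a pair \((x,x')\) of values of \((\hat Q(0),\hat Q(1))\) \emph{feasible} if its events occur at distinct times in \((0,1)\) and the counts stay in \(R\) throughout \([0,1]\). Along a feasible pair, the intensity is positive at each arrival \(y\to y+e_i\), because \(i\notin I(y+e_i)\). It is also bounded. Indeed, on a closed holding interval at count \(y\), no point with a label in \(I(y)\) lies at an end of the window, so \(q_y\) is continuous and positive there. By \eqref{eqn:likelihood}, feasible pairs have positive density in equilibrium.

Let \(h(\hat Q(1))=h(\hat Q(0))\) almost surely. Given \(x\) with \(\#x=y\in R\), form \(x'\) by moving each point slightly earlier if its label is in \(I(y)\), and slightly later otherwise. All pairs in a product neighbourhood of \((x,x')\) are feasible. So \(h\) is almost everywhere equal to one constant near both \(x\) and \(x'\). The configurations with a given word form a connected set, and thus \(h\) is almost everywhere a function of the word.

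If \(y+e_i\in R\), we may add to \(x'\) a final point with label \(i\). If the first point of \(x\) has label \(i\) and \(y-e_i\in R\), we may omit it from \(x'\) and move the others according to \(I(y-e_i)\). Both constructions give feasible pairs, so \(h\) is unchanged by every move within \(R\). These moves connect all words with counts in \(R\), by Appendix~\ref{app:support}. Hence \(h\) is constant, and Lemma~\ref{lem:converge} applies. Since \(p\Lambda\) is equivalent to \(\Lambda\) restricted to \(\{\#x\in R\}\), the proof is complete.\qed

\begin{thebibliography}{99}

\bibitem[Asarin et~al.(2015)]{asarin2015}
Asarin, E., Basset, N., and Degorre, A. (2015). Entropy of regular timed languages. \emph{Information and Computation}, 241:142--176.

\bibitem[Bouyer et~al.(2008)]{bouyer2008}
Bouyer, P., Brinksma, E., and Larsen, K.~G. (2008). Optimal infinite scheduling for multi-priced timed automata. \emph{Formal Methods in System Design}, 32:3--23.

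\bibitem[Br\'emaud(1981)]{bremaud1981}
Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}. Springer.

\bibitem[Buesing et~al.(2011)]{buesing2011}
Buesing, L., Bill, J., Nessler, B., and Maass, W. (2011). Neural dynamics as sampling: a model for stochastic computation in recurrent networks of spiking neurons. \emph{PLoS Computational Biology}, 7:e1002211.

\bibitem[Burman(1981)]{burman1981}
Burman, D.~Y. (1981). Insensitivity in queueing systems. \emph{Advances in Applied Probability}, 13:846--859.

\bibitem[Daley and Vere-Jones(2003)]{daley2003}
Daley, D.~J. and Vere-Jones, D. (2003). \emph{An Introduction to the Theory of Point Processes, Volume I}. Springer, second edition.

\bibitem[Geman et~al.(1990)]{geman1990}
Geman, D., Geman, S., Graffigne, C., and Dong, P. (1990). Boundary detection by constrained optimization. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 12:609--628.

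\bibitem[Goldstein et~al.(2017)]{goldstein2017}
Goldstein, S., Kuna, T., Lebowitz, J.~L., and Speer, E.~R. (2017). Translation invariant extensions of finite volume measures. \emph{Journal of Statistical Physics}, 166:765--782.

\bibitem[Hajek(1988)]{hajek1988}
Hajek, B. (1988). Cooling schedules for optimal annealing. \emph{Mathematics of Operations Research}, 13:311--329.

\bibitem[Larsson and Long(2024)]{larsson2024}
Larsson, M. and Long, S. (2024). Markovian projections for It\^o semimartingales with jumps. arXiv:2403.15980.

\bibitem[Monmarch\'e(2016)]{monmarche2016}
Monmarch\'e, P. (2016). Piecewise deterministic simulated annealing. \emph{ALEA}, 13:357--398.

\bibitem[Orey(1971)]{orey1971}
Orey, S. (1971). \emph{Lecture Notes on Limit Theorems for Markov Chain Transition Probabilities}. Van Nostrand Reinhold.

\bibitem[Pich\'or and Rudnicki(2000)]{pichor2000}
Pich\'or, K. and Rudnicki, R. (2000). Continuous Markov semigroups and stability of transport equations. \emph{Journal of Mathematical Analysis and Applications}, 249:668--685.

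\bibitem[Protasov and Voynov(2012)]{protasov2012}
Protasov, V.~Yu. and Voynov, A.~S. (2012). Sets of nonnegative matrices without positive products. \emph{Linear Algebra and its Applications}, 437:749--765.

\bibitem[Stewart and Sahani(2026)]{stewart2026}
Stewart, C.~A. and Sahani, M. (2026). Sampling on discrete spaces with temporal point processes. arXiv:2603.09089.

\bibitem[Zachary(2007)]{zachary2007}
Zachary, S. (2007). A note on insensitivity in stochastic networks. \emph{Journal of Applied Probability}, 44:238--248.

\end{thebibliography}

\end{document}
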